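# Note on the Minimax Power Loss in Mean Vector Testing for High-Dimensional M-Dependent Gaussian Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $M$-dependent stationary Gaussian observations with $M=O(n^{1/8})$, Ayyala et al. (2017) and Cho et al. (2019) gave conditions under which a mean test has the asymptotic power of the norm test with known covariance. We determine how closely any test can approach this power. Suppose that the dimension diverges at any rate, $M$ is known, $M/n\to c>0$, the covariance of the sample mean has no dominant eigenvalue, and both error probabilities are below $1/2$. For small $c$, the minimax squared separation exceeds that of the known-covariance norm test by the factor $1+\frac32(c/2)^{2/3}+O(c^{5/6})$. This corresponds to losing about $\frac32(nM^2/4)^{1/3}$ observations. If the spectral density is bounded in Frobenius norm by $R$ times the scaled covariance of the sample mean, with $R$ known and $1\ll R\ll c^{-2/3}$, the loss is about $M\sqrt R$. A smoothly trimmed statistic attains both leading constants.

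## 1. Introduction

Tests for a high-dimensional mean were first developed for independent samples (Bai and Saranadasa, 1996; Chen and Qin, 2010) and have since been extended to time series. Let $X_1,\dots,X_n\in\mathbb R^p$ come from an $M$-dependent stationary Gaussian process with mean $\mu$ and unknown autocovariances $\Gamma(h)={\rm Cov}(X_t,X_{t+h})$. We consider
$$\mathcal H_0:\mu=0\qquad\text{versus}\qquad\mathcal H_A:\mu\ne0 .$$

Write $\Omega_n=n\,{\rm Cov}(\bar X_n)$. Ayyala et al. (2017) subtract from $\bar X_n^\top\bar X_n$ an unbiased estimator of its null mean. Cho et al. (2019) corrected the proofs. Their assumptions include $p=O(n)$, $M=O(n^{1/8})$ and, uniformly in the lags,
$$\begin{aligned}{\rm tr}\{\Gamma(h_1)\Gamma(h_2)\Gamma(h_3)\Gamma(h_4)\}&=o\{(M+1)^{-4}{\rm tr}^2(\Omega_n^2)\},\\ \mu^\top\{\Gamma(h)\Gamma(-h)\}^{1/2}\mu&=o\{(M+1)^{-1}n^{-1}{\rm tr}(\Omega_n^2)\}.\end{aligned}\tag{1}$$
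They obtain the asymptotic power
$$\Phi(-z_\alpha+\theta_n),\qquad \theta_n=\frac{n\mu^\top\mu}{\sqrt{2\,{\rm tr}(\Omega_n^2)}},\tag{2}$$
where $z_\alpha$ is the upper $\alpha$-quantile of $\Phi$. This is also the power of the norm test with known $\Omega_n$. Its type II error is $\beta$ when $\theta_n=z_\alpha+z_\beta$.

Later work has widened the model. Wang and Shao (2020) and Zhang et al. (2025) delete the products $X_s^\top X_t$ in a band around the diagonal, and Hu et al. (2025) treat linear processes. These papers give limit theory for particular tests. To our knowledge, the literature does not quantify the unavoidable loss relative to (2). In fixed dimension, Lazarus et al. (2021) and Dou (2024) study the cost of autocorrelation robustness, which comes from the unknown scale of the statistic. The leading cost in our problem comes from its unknown centre.

For independent data, deleting the band $|s-t|\le M$ costs about $M$ observations, so one might expect a minimax loss of order $M$. We show that it is much larger. When $p\to\infty$ and $M/n$ tends to a small positive constant, the best guarantee over processes without a dominant eigenvalue of $\Omega_n$ replaces the factor $n$ in (2) by approximately
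$$n-\tfrac32\,(nM^2/4)^{1/3},$$
for $\alpha,\beta<1/2$. The subtracted term is an analogue of the deficiency of Hodges and Lehmann (1970). Our lower bound applies to all tests, uses only processes satisfying (1), and allows $p=O(n)$.

Section 2 states the theorem. Section 3 constructs the test, and Section 4 proves the lower bound. Section 5 compares the result with band exclusion.

## 2. Main result

### 2.1 Assumptions and notation

The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\preceq$ is the Loewner order. Let $f(\omega)=\sum_h\Gamma(h)e^{-ih\omega}$.

Fix $\alpha,\beta\in(0,1/2)$, $R\in(0,\infty]$, and a sequence of triples $(n,M,p)$ with
$$p\to\infty,\qquad M/n\to c>0 .$$
The integers $n$ and $M$ may stay fixed or grow at any rate relative to $p$. A sequence of laws is *admissible* if, for all large $p$:

- **(C1)** the process is stationary, Gaussian and $M$-dependent;
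- **(C2)** $\Omega_n\ne0$ and ${\rm tr}(\Omega_n^4)=o\{{\rm tr}^2(\Omega_n^2)\}$;
- **(C3)** $\sup_\omega\|f(\omega)\|\le R\|\Omega_n\|$.

Condition (C2) is equivalent to $\|\Omega_n\|_{\rm op}=o(\|\Omega_n\|)$, and follows from (1) by expanding ${\rm tr}(\Omega_n^4)$. Condition (C3) is void when $R=\infty$.

Tests may be randomized and may depend on $n,M,p,R$. Let $\theta^*$ be the infimum of those $\theta>0$ for which some sequence of tests has the following two properties along every admissible sequence:

- if $\mu=0$, the upper limit of the rejection probability is at most $\alpha$;
- if $\theta_n\ge\theta$, the upper limit of the acceptance probability is at most $\beta$.

Frequency integrals are over $[-\pi,\pi]$ with respect to $d\omega/2\pi$. Put $u=2|\sin(\omega/2)|$ and $v=2|\sin(\lambda/2)|$. For a sequence $a$, write $\hat a(\omega)=\sum_ta_te^{it\omega}$ and $\nabla a_t=a_t-a_{t-1}$, so that $\int u^2|\hat a|^2=\|\nabla a\|^2$. Constants $C$ depend at most on $\alpha,\beta$. In the proofs, $O(\cdot)$ and $o(\cdot)$ refer to $p\to\infty$ and may depend on all fixed parameters.

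### 2.2 The minimax separation

**Theorem 2.1.** *Let $\sigma=\min\{\sqrt R/2,\ (4c)^{-1/3}\}$. There are constants $\sigma_0$ and $C$, depending only on $\alpha,\beta$, such that whenever $\sigma\ge\sigma_0$,*
$$\left|\frac{\theta^*}{z_\alpha+z_\beta}-\bigl(1+2\sigma c-2\sigma^4c^2\bigr)\right|\le C\sqrt\sigma\,c .$$
*The same holds if admissible sequences are also required to satisfy (1).*

Thus, uniformly for small $c$ and large $R$,
$$\frac{\theta^*}{z_\alpha+z_\beta}=\begin{cases}1+c\sqrt R-c^2R^2/8+O(cR^{1/4}),&R\le(2/c)^{2/3},\\[2pt] 1+\frac32(c/2)^{2/3}+O(c^{5/6}),&(2/c)^{2/3}\le R\le\infty.\end{cases}$$

The formula can be understood from the process $(e_t,\sigma(e_t-e_{t-M}))$, where $e_t$ is white noise. The second block increases ${\rm tr}(\Omega_n^2)$ by a fraction of about $4\sigma^4c^2$. It also adds noise outside a frequency band of width about $1/(\sigma M)$. This makes the centring harder to estimate and raises the variance by a fraction of about $4\sigma c$. The difference between the two fractions is largest when $4\sigma^3c=1$.

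The theorem follows from Propositions 3.1 and 4.1. Throughout, $\sigma$ is sufficiently large and
$$\eta=\sigma^{-1/2},\qquad\varepsilon=\sigma c\le\eta^4/4,\qquad\vartheta=4\sigma^3c\in(0,1].$$
In this notation $2\sigma c-2\sigma^4c^2=\frac12(4-\vartheta)\varepsilon$ and $\sqrt\sigma c=\eta\varepsilon$.

### 2.3 A decomposition of the process

From here to the end of Section 3, $c$ stands for $M/n$ itself, and $\sigma,\eta,\varepsilon,\vartheta$ are computed from it. They converge to the values above.

By the Wold decomposition, we may write $X_t=\mu+\sum_{j=0}^M\Psi_je_{t-j}$ with independent standard normal vectors $e_t$. Define $\Psi(z)=\sum_j\Psi_jz^j$ and
$$S=\Psi(1),\quad\Theta_j=\sum_{i\le j}\Psi_i-\frac S2,\quad F=SS^\top,\quad G=\frac2n\sum_{j=0}^{M-1}\Theta_j\Theta_j^\top,\quad\kappa=\frac{Mn}2 .$$
Let $\psi(\omega)=e^{-iM\omega/2}\Psi(e^{i\omega})$, so that $f=\psi\psi^*$. The next lemma uses a symmetric form of the decomposition of Beveridge and Nelson (1981).

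**Lemma 2.2** (long-run and boundary parts). *Under (C1):*

*(a) $\Omega_n=(1-c/2)F+G$ and ${\rm Cov}(X_1+\dots+X_M)=n(G+cF/2)$.*

*(b) $\psi(\omega)=\cos(M\omega/2)S+D(\omega)$, where*
$$DD^*\preceq\kappa u^2G,\qquad({\rm Re}\,D)({\rm Re}\,D)^\top\preceq\tfrac14M^2\kappa u^4G .$$

*(c) $\|G\|\le(c/2)\sup_\omega\|f(\omega)\|$.*

*Proof.* In a sum of $l\ge M$ consecutive observations, the coefficients of the innovations are $S/2+\Theta_j$ and $S/2-\Theta_j$ for $0\le j<M$, together with $l-M$ copies of $S$. The covariance is therefore $(l-M/2)F+nG$, which proves (a).

With $\Theta(z)=\sum_{j<M}\Theta_jz^j$, comparison of coefficients gives
$$\Psi(z)=\tfrac12(1+z^M)S+(1-z)\Theta(z).\tag{3}$$
Hence $D(\omega)=-2i\sin(\omega/2)\sum_{j<M}\Theta_je^{i(2j-M+1)\omega/2}$. Part (b) follows from the Cauchy–Schwarz inequality and the bound $|\sin(l\omega/2)|\le|l|u/2$ for integers $l$.

The discrete Parseval identity and (3) give
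$$\sum_{j<M}\Theta_j\Theta_j^\top=\frac1M\sum_{z^M=-1}\frac{\Psi(z)\Psi(z)^*}{|1-z|^2}.$$
Taking $\Psi\equiv1$ shows that the positive weights on the right sum to $M/4$. This proves (c). ∎

## 3. A test attaining the bound

### 3.1 The test statistic

Let $\ell=\sigma M=\varepsilon n$ and $r=\lceil\eta\ell\rceil\le2\eta\ell$. Define a taper by $w_t=\min(t,n+1-t,r)/r$ for $1\le t\le n$ and $w_t=0$ otherwise. Define a lag window by
$$K(x)=K_0\{(|x|-M)_+/\ell\},\qquad K_0(x)=(1+x)e^{-x}.$$
This is a flat-top window, an idea of Politis and Romano (1995). The numerator of the test is
$$Q=\frac nb\sum_{s,t}B_{st}X_s^\top X_t,\qquad B_{st}=w_sw_t\{1-K(s-t)\},\qquad b=\sum_{s,t}B_{st}.$$
Since $B_{st}=0$ for $|s-t|\le M$, we have ${\rm E}\,Q=n\|\mu\|^2$.

For the denominator we use blocks separated by gaps of length $M$, as in the proof of Cho et al. (2019). The Student calibration is in the spirit of Ibragimov and Müller (2010). Put
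$$d=\lceil\sqrt{\kappa/\eta}\,\rceil,\qquad k=\Bigl\lfloor\frac n{2(d+3M)}\Bigr\rfloor,\qquad\nu=\binom k2-1 .$$
Since $\kappa/\eta=n^2\eta\varepsilon/2\ge M^2$, we have $1/\nu\le C\eta\varepsilon$, and $k$ stays bounded as $p\to\infty$.

Let $\varphi_t=\sqrt{2/d}\,\sin(\pi t/d)$ for $1\le t\le d$, and zero otherwise. With $s_j=(j-1)(d+3M)$, set
$$U_j=\sum_{t=1}^d\varphi_tX_{s_j+t}+\sqrt{\frac{1-20\eta}n}\sum_{t=d+M+1}^{d+2M}X_{s_j+t},\qquad Y_i=\frac{U_{2i}-U_{2i-1}}{\sqrt2}.$$
For every $\mu$, the vectors $Y_1,\dots,Y_k$ are independent with a common law $N(0,\Sigma)$. We reject $\mathcal H_0$ when
$$Q>t_\nu\Bigl\{\frac{2\Lambda}\nu\sum_{i<j}(Y_i^\top Y_j)^2\Bigr\}^{1/2},\qquad\Lambda=1+(4-\vartheta+C_0\eta)\varepsilon.\tag{4}$$
Here $t_\nu$ is the upper $\alpha$-quantile of Student's distribution with $\nu$ degrees of freedom, and $C_0$ is the absolute constant in Lemma 3.4.

**Proposition 3.1.** *Along admissible sequences, the test (4) has asymptotic level at most $\alpha$, and it gives*
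$$\theta^*\le(z_\alpha+z_\beta)\{1+\tfrac12(4-\vartheta)\varepsilon+C\eta\varepsilon\}.$$

### 3.2 Variance bounds

The proof needs three lemmas, in which all constants are absolute. Let $\hat B(\omega,\lambda)=\sum_{s,t}B_{st}e^{i(s\omega-t\lambda)}$. Let $\Pi$ be the measure with density $(n/b)^2|\hat B|^2$, and put $I_{ij}=\int u^iv^j\,d\Pi=I_{ji}$.

**Lemma 3.2** (moments of the weights).
$$I_{00}\le1+\tfrac52\varepsilon+C\eta\varepsilon,\qquad\kappa I_{20}\le C\eta,\qquad\max(\ell^2I_{11},\ell^4I_{22})\le\tfrac12(1+C\eta)\varepsilon .$$

*Proof.* Integration over the real line gives
$$\int_{\mathbb R}K=2M+4\ell,\quad\int_{\mathbb R}K^2=2M+\tfrac52\ell,\quad\int_{\mathbb R}(K')^2=\frac1{2\ell},\quad\int_{\mathbb R}(K'')^2=\frac1{2\ell^3}.$$
By monotonicity, the first two integrals differ from the corresponding sums over integers by at most one. By Jensen's inequality, the last two bound $\|\nabla K\|^2$ and $\|\nabla^2K\|^2$. We also have $\sum_h|h|K(h)\le C\ell^2$, $\sum_tw_t=n-r+1$ and $\|\nabla w\|^2=2/r$. Therefore
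$$b\ge(n-r+1)^2-n\sum_hK(h)\ge n^2(1-4\varepsilon-C\eta\varepsilon)$$
and
$$\|B\|^2\le n^2-2\sum_h(n-|h|)K(h)+n\sum_hK(h)^2\le n^2(1-\tfrac{11}2\varepsilon+C\eta\varepsilon).$$
These prove the bound on $I_{00}$ and show that $(n/b)^2\le(1+C\varepsilon)n^{-2}$.

Let $\nabla_1,\nabla_2$ denote differences in the two indices. The product rule gives
$$\|\nabla_1B\|\le\sqrt n\,(\|\nabla w\|+\|\nabla K\|)\le C\sqrt{n/r},$$
$$\|\nabla_1\nabla_2B\|\le\sqrt n\,\|\nabla^2K\|+2\|\nabla w\|\|\nabla K\|+\|\nabla w\|^2\le\frac1{\ell\sqrt{2\varepsilon}}+\frac C{\eta\ell}.$$
Since $M/r\le\eta$ and $\sqrt\varepsilon\le\eta^2$, the bounds on $I_{20}$ and $I_{22}$ follow.

For $I_{11}$, write $B=ww^\top-B'$, where $B'_{st}=w_sw_tK(s-t)$. The taper is the convolution of a box of length $n-r+1$ with a uniform distribution on $r$ points. Thus $|\hat w|\le\min\{n,2/u,4/(ru^2)\}$, and $\int u|\hat w|^2\le C\log(n/r)\le C\log(1/\varepsilon)$. By Minkowski's inequality and $uv\le(u^2+v^2)/2$,
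$$\Bigl(\iint uv|\hat B|^2\Bigr)^{1/2}\le\int u|\hat w|^2+\|\nabla_1B'\|\le C\log\frac1\varepsilon+\frac1{\sqrt{2\varepsilon}}+C\sqrt{\frac\ell r}\le\frac{1+C\eta}{\sqrt{2\varepsilon}}.$$
This gives the remaining bound. ∎

**Lemma 3.3** (covariance of the blocks).
$$(1-40\eta)\Omega_n\preceq F+(1-40\eta)G\preceq\Sigma\preceq(1+2c)\Omega_n .$$

*Proof.* Put $G'=G+cF/2$. For a real vector $x$, expand $x^\top fx=\|\psi^*x\|^2$ using Lemma 2.2(b). This gives
$$|x^\top(f-F)x|\le u^2\Bigl(\tfrac M2\sqrt{x^\top Fx}+\sqrt{\kappa\,x^\top Gx}\Bigr)^2\le2\kappa u^2\,x^\top G'x .$$
Now $\|\varphi\|=1$ and $\|\nabla\varphi\|^2=4\sin^2(\pi/2d)\le10\eta/\kappa$. Integrating against $|\hat\varphi|^2$ shows that the covariance of the first sum in $U_j$ lies between $F-20\eta G'$ and $F+20\eta G'$.

The second term of $U_j$ is independent of the first and has covariance $(1-20\eta)G'$. Hence $F+(1-40\eta)G'\preceq\Sigma\preceq F+G'$. Lemma 2.2(a) completes the proof. ∎

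**Lemma 3.4** (variance of the numerator). *There is an absolute constant $C_0$ such that, under (C1), (C3) and $\mu=0$, we have ${\rm var}(Q)\le2\Lambda\|\Sigma\|^2$.*

*Proof.* As a quadratic form in the innovations, $Q$ has a symmetric block matrix $\mathbf K$ with blocks
$$\mathbf K_{st}=\frac nb\sum_{i,j}B_{s+i,t+j}\Psi_i^\top\Psi_j .$$
Its Fourier transform is $(n/b)\hat B(\omega,\lambda)\psi(\omega)^*\psi(\lambda)$, up to a factor of modulus one. Thus
$$\tfrac12{\rm var}(Q)=\|\mathbf K\|^2=\int\|\psi(\omega)^*\psi(\lambda)\|^2\,d\Pi .$$

Rescale so that $\|\Sigma\|=1$. Put $x=\|F\|$, $y=\{{\rm tr}(FG)\}^{1/2}$ and $\xi=\kappa\|G\|/\ell^2$. Then $\|G\|=2\sigma^2c\,\xi$ and $\|G\|^2=\vartheta\varepsilon\xi^2$.

Write $\psi(\omega)^*\psi(\lambda)=T_0+T_1+T_2$, where $T_j$ collects the terms with $j$ factors $D$. The matrix $T_0$ is real, and Lemma 2.2(b) yields
$$\|T_0\|\le x,\quad\|T_2\|\le\ell^2uv\,\xi,\quad\|T_1\|\le(u+v)\sqrt\kappa\,y,\quad\|{\rm Re}\,T_1\|\le\tfrac12(u^2+v^2)M\sqrt\kappa\,y .$$
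We use the inequality
$$\|T_0+T_1+T_2\|^2\le(\|T_0\|+\|T_2\|)^2+\|T_1\|^2+2\|T_0\|\|{\rm Re}\,T_1\|+2\|T_1\|\|T_2\| .$$
By Lemma 3.2 and Cauchy–Schwarz, the last three terms integrate to at most
$$C\eta y^2+C\eta\sqrt c\,xy+C\sqrt{\eta\varepsilon}\,y\xi\le y^2+C\eta\varepsilon(x^2+\xi^2).$$
Consequently,
$$\tfrac12{\rm var}(Q)\le x^2+y^2+(1+C\eta)\varepsilon\bigl(\tfrac52x^2+x\xi+\tfrac12\xi^2\bigr).$$

The Frobenius norm is monotone on positive semidefinite matrices. Lemma 3.3 therefore gives $x^2+y^2+(1-80\eta)\vartheta\varepsilon\xi^2\le1$. In particular $x\le1$, and
$$\tfrac12{\rm var}(Q)\le1+\varepsilon\{J(\xi)+C\eta(1+\xi^2)\},\qquad J(\xi)=\tfrac52+\xi+(\tfrac12-\vartheta)\xi^2 .$$

If $\vartheta=1$, then $J(\xi)=3-\frac12(\xi-1)^2$, so the expression in braces is at most $3+C\eta$.

If $\vartheta<1$, then $R=4\sigma^2$. Lemma 2.2(c), (C3) and Lemma 3.3 give $\xi\le\|\Omega_n\|\le1+C\eta$. The function $J$ increases on $[0,1]$ and $J(1)=4-\vartheta$. Hence the expression in braces is at most $4-\vartheta+C\eta$. ∎

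### 3.3 Asymptotic level and power

*Proof of Proposition 3.1.* Write $Q=n\|\mu\|^2+Q_1+Q_2$, where $Q_1$ is linear and $Q_2$ is quadratic in the innovations. Lemma 2.2 gives
$$\|\psi(\omega)\|_{\rm op}^2\le4\|\Omega_n\|_{\rm op}(1+\kappa u^2).$$
Applying Cauchy–Schwarz to the row sums of $B$ and of $\nabla_1B$, we obtain
$${\rm var}(Q_1)\le Cn\|\mu\|^2\|\Omega_n\|_{\rm op}(I_{00}+\kappa I_{20})=\theta_n\,o(\|\Sigma\|^2).$$
If $\theta_n\to\infty$, the power therefore tends to one by Chebyshev's inequality. Passing to subsequences, we may assume that $\theta_n$ is bounded, so that $Q_1$ is negligible. We may also assume that $k$ is constant and that the covariance matrix of
$$\Bigl(\frac{Q_2}{\sqrt{2\Lambda}\,\|\Sigma\|},\ \Bigl\{\frac{Y_i^\top Y_j}{\|\Sigma\|}\Bigr\}_{i<j}\Bigr)\tag{5}$$
converges.

The Fourier representation of $\mathbf K$ and Cauchy–Schwarz give
$$\|\mathbf K\|_{\rm op}^2\le16\|\Omega_n\|_{\rm op}^2(I_{00}+2\kappa I_{20}+\kappa^2I_{22})=o(\|\Sigma\|^2),$$
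because $\kappa^2I_{22}\le1/\vartheta$ is bounded. The matrix of the quadratic form $Y_i^\top Y_j$ has operator norm at most $\|\Sigma\|_{\rm op}=o(\|\Sigma\|)$. Every linear combination of (5) is thus a weighted sum of independent centred $\chi_1^2$ variables, with bounded variance and largest weight tending to zero.

By Lyapunov's theorem and the Cramér–Wold device, (5) converges to a jointly Gaussian vector $(sZ,\mathbf g)$ with $Z\sim N(0,1)$. Lemma 3.4 gives $0\le s\le1$. The products $Y_i^\top Y_j$ are uncorrelated with variance $\|\Sigma\|^2$, so $\mathbf g\sim N(0,I_{\nu+1})$.

The variables $Z$ and $\mathbf g$ may be correlated. Represent them as orthogonal projections of one standard normal vector in $\mathbb R^{\nu+2}$. This shows that
$$\chi_\nu^2\le\|\mathbf g\|^2\le Z^2+\chi_{\nu+1}^2,$$
where each chi-squared variable is independent of $Z$. The limiting size is therefore at most $P(Z\ge t_\nu\sqrt{\chi_\nu^2/\nu})=\alpha$.

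Now let $a\in[z_\beta,z_\beta+1]$ and suppose that $\theta_n\ge(t_\nu+a)(1+2c)\sqrt\Lambda$. By Lemma 3.3, the limiting type II error is at most
$$P\bigl(t_\nu+a+sZ\le t_\nu\|\mathbf g\|/\sqrt\nu\bigr).$$
Put $\Xi=t_\nu(\chi_{\nu+1}^2-\nu)/(2\nu)$, so that $|{\rm E}\,\Xi|+{\rm E}\,\Xi^2\le C/\nu$. Since $\sqrt x\le(1+x)/2$, the last event implies
$$\max(-Z,0)+t_\nu Z^2/(2\nu)\ge a-\Xi .$$
The events $|\Xi|>a/2$ and $t_\nu Z^2\ge a\nu$ have probability at most $C/\nu$. Outside them the inequality forces $Z<0$. Considering separately $-Z\le3a/2$ and $-Z>3a/2$, it then forces $-Z\ge a-\Xi-C/\nu$.

By independence and a second-order Taylor expansion, the type II error is at most
$${\rm E}\,\Phi(-a+\Xi+C/\nu)+C/\nu\le\Phi(-a)+C/\nu .$$
This is at most $\beta$ for some $a\le z_\beta+C/\nu$. Finally, $t_\nu\le z_\alpha+C/\nu$, $1/\nu\le C\eta\varepsilon$ and $c=\eta^2\varepsilon$, which give the stated bound. ∎

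## 4. Lower bound for all tests

**Proposition 4.1.** *Even if admissible sequences are required to satisfy (1),*
$$\theta^*\ge(z_\alpha+z_\beta)\{1+\tfrac12(4-\vartheta)\varepsilon-Cc\}.$$

### 4.1 The least favourable processes

Fix $a>0$, and put
$$\sigma_1=\sigma-1,\quad q=\lfloor(p-1)/3\rfloor,\quad\tau=p^{-1/100},\quad m=\lceil\tau M\rceil,\quad\rho^2=a\sqrt{2q}/n,$$
$$L=M-4(m-1),\qquad\ell_1=\sigma_1L,\qquad n'=n+4(m-1),\qquad N=n'+L=n+M .$$
Then $L/M\to1$ and $n'/n\to1$. Let $\mathcal A_jx_t=j^{-1}(x_t+\dots+x_{t-j+1})$.

Take independent standard Gaussian white noises $e_t,e'_t\in\mathbb R^q$ and $\zeta_t\in\mathbb R^p$. Define
$$Z_t=\begin{cases}\bigl(e_t,\ \sigma_1(e_t-e_{t-L}),\ 2\rho\sqrt{\ell_1/q}\;\mathcal A_Le'_t,\ 0\bigr)&\text{under }\mathcal H_0,\\ \bigl(e_t,\ \sigma_1(e_t-e_{t-L}),\ 0,\ \rho\bigr)&\text{under }\mathcal H_A,\end{cases}$$
padded with zeros to length $p$. For an orthogonal matrix $\mathbf O$, the observations are
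$$X_t=\mathcal A_m\bigl(\mathcal A_m^3\,\mathbf OZ_t+\tau\zeta_t\bigr).\tag{6}$$
The third block imitates the signal, and the rotation hides the blocks. The filters and the small noise $\tau\zeta_t$ make the argument work when $p$ grows slowly.

### 4.2 Proof of the lower bound

**Lemma 4.2** (admissibility). *For any sequence of matrices $\mathbf O$, both processes (6) are admissible and satisfy (1). Under the alternative, $\liminf\theta_n\ge a/\gamma$, where $\gamma^2=1+4\sigma_1^4c^2+2\sigma_1^2c^2$.*

*Proof.* The range of dependence is at most $L+4(m-1)=M$. The spectral density of the first two blocks of $Z_t$ has norm $\sqrt q\,\phi(\omega)$, where
$$\phi(\omega)=1+\sigma_1^2|1-e^{iL\omega}|^2 .$$
The third block has spectral density of operator norm $O(q^{-1/2})$. The filters have gain at most one, so $\sup\|f\|\le\{1+4\sigma_1^2+o(1)\}\sqrt q$.

In the first block of $\mathbf O^\top\sum_tX_t$, the vectors $e_t$ have $n'$ coefficients summing to $n$. By Cauchy–Schwarz, $\|\Omega_n\|\ge\sqrt q\,n/n'$. Since $1+4\sigma_1^2<4\sigma^2\le R$, condition (C3) holds for large $p$.

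Before the outer filter, the spectral density has bounded operator norm. Hence $\|\Gamma(h)\|_{\rm op}\le\|\Gamma(0)\|_{\rm op}=O(1/m)$. The left sides of (1) are therefore $O(p\tau^{-4}M^{-4})$ and $O\{\sqrt p/(\tau Mn)\}$. Since ${\rm tr}(\Omega_n^2)$ has order $p$, this proves (1) and (C2).

The matrix $\Omega_n$ is the integral of $f$ against the nonnegative Fejér kernel, so removing the filters can only increase it in the Loewner order. Under the alternative, the unfiltered process $Z_t$ contributes the block
$$\begin{pmatrix}1&\sigma_1L/n\\ \sigma_1L/n&2\sigma_1^2L/n\end{pmatrix}\otimes I_q,\tag{7}$$
and the noise contributes $\tau^2I_p$. Thus $\|\Omega_n\|\le\{\gamma+o(1)\}\sqrt q$, while $n\|\mu\|^2=a\sqrt{2q}$. ∎

Let $g(\omega)=|L^{-1}\sum_{j=0}^{L-1}e^{ij\omega}|^2$. Let $T$ be the $N\times N$ Toeplitz matrix whose entry at lag $h$ is $t_h=\int e^{ih\omega}g/\phi$. Put
$$U=\mathbf 1\mathbf 1^\top-4\ell_1T .$$
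Let $\mathbb P_0$ and $\mathbb P_A$ be the two laws of the sample (6) when $\mathbf O$ is drawn from Haar measure.

We use the following theorem of Jiang and Li (2015) and Bubeck et al. (2016). Let $W$ be a $j\times j$ Wishart matrix with identity scale and $q$ degrees of freedom. Let $\mathbf G$ be symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. If $j^3/q\to0$, the total variation distance between $W$ and $qI+\sqrt q\,\mathbf G$ tends to zero.

**Lemma 4.3** (reduction to a Gaussian shift). *There are a vector $\delta$ with $\|\delta\|\le a\|U\|/n$ and a Markov kernel that maps $N(0,I)$ and $N(\delta,I)$ to laws within total variation distance $o(1)$ of $\mathbb P_0$ and $\mathbb P_A$, respectively.*

*Proof.* *Step 1: removing high frequencies.* Let $\mathbf Z$ be the $n'\times p$ matrix with rows $Z_t^\top$ for $n-n'<t\le n$. The sample is a fixed linear function of $H\mathbf Z\mathbf O^\top+\tau\boldsymbol\zeta$. Here $H$ represents $\mathcal A_m^3$, and $\boldsymbol\zeta$ has independent standard normal entries.

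The matrix $H$ consists of rows of an $n'\times n'$ circulant. The eigenvalue of this circulant at Fourier mode $j$, for $0<|j|\le n'/2$, has modulus at most $\{n'/(2m|j|)\}^3$. Let $P$ be a real matrix with orthonormal rows spanning the modes $|j|\le p^{1/4}$. It has $O(p^{1/4})$ rows, and
$$\|H(I-P^\top P)\|^2=O(\tau^{-6}p^{-5/4}).$$
Each column of $\mathbf Z$ is either constant, and then annihilated by $I-P^\top P$, or centred with bounded spectral density. Therefore
$$\tau^{-2}\,{\rm E}\|H(I-P^\top P)\mathbf Z\|^2=O(\tau^{-8}p^{-1/4})\to0 .$$
Shifting a standard normal vector by $x$ changes its law by at most $\|x\|$ in total variation. Conditioning on $\mathbf Z$ and $\mathbf O$, we may thus replace $\mathbf Z$ by $P^\top P\mathbf Z$ at cost $o(1)$.

Two matrices of the same shape with the same row Gram matrix differ by an orthogonal right factor. By Haar invariance, the conditional law of $P\mathbf Z\mathbf O^\top$ given $\mathbf Z$ depends only on $P\mathbf Z\mathbf Z^\top P^\top$. It remains to generate this Gram matrix.

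*Step 2: writing the Gram matrix as a function of a shifted Wishart matrix.* Define a linear map from symmetric $N\times N$ matrices to symmetric $n'\times n'$ matrices by
$$\mathcal L(A)_{st}=A_{st}+\sigma_1^2(A_{st}-A_{s-L,t}-A_{s,t-L}+A_{s-L,t-L}).$$
It preserves constant matrices and multiplies Toeplitz symbols by $\phi$. Let $\mathbf e$ be the $N\times q$ matrix with rows $e_t^\top$ for $n-N<t\le n$. Then
$$P\mathbf Z\mathbf Z^\top P^\top=\begin{cases}P\mathcal L(\mathbf e\mathbf e^\top+4\rho^2\ell_1T)P^\top+\Delta&\text{under }\mathcal H_0,\\ P\mathcal L(\mathbf e\mathbf e^\top+\rho^2\mathbf 1\mathbf 1^\top)P^\top&\text{under }\mathcal H_A.\end{cases}$$
Here $\Delta$ is the centred contribution of the third block, and it is independent of $\mathbf e$. Each entry of $\Delta$ is a sum of $q$ independent centred terms of variance $O(1/q)$. Thus ${\rm E}\|\Delta\|=O(p^{1/4})$.

On matrices supported in the last $n'$ rows and columns, $\mathcal L=(1+\sigma_1^2)(I-\mathcal N)$, where $\|\mathcal N\|_{\rm op}\le3$. Each application of $\mathcal N$ increases the index sum $s+t$ by at least $L$, so $\mathcal N^j=0$ for $j\ge2n'/L$. Since $n'/L$ is bounded, $\mathcal L$ has a right inverse of bounded norm. Applying it to $P^\top\Delta P$ gives
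$$\Delta=P\mathcal L(U_0)P^\top,\qquad{\rm E}\|U_0\|=O(p^{1/4}),$$
with $U_0$ symmetric and independent of $\mathbf e$.

We can write $\mathcal L(A)=L_1AL_1^\top+L_2AL_2^\top$, where $L_1$ is a restriction and $L_2$ is a scaled difference. Let the columns of $V$ be an orthonormal basis for the span of the rows of $PL_1$ and $PL_2$. Then $P\mathcal L(A)P^\top$ depends only on $V^\top AV$. Under the two hypotheses, the Gram matrix is therefore the same function of
$$W+V^\top(4\rho^2\ell_1T+U_0)V\qquad\text{or}\qquad W+\rho^2V^\top\mathbf 1\mathbf 1^\top V,$$
where $W=V^\top\mathbf e\mathbf e^\top V$ is a Wishart matrix of size $O(p^{1/4})$ with $q$ degrees of freedom.

*Step 3: Gaussian approximation.* By the cited theorem, we may replace $W$ by $qI+\sqrt q\,\mathbf G$. The matrix $\mathbf G/\sqrt2$ is a standard normal vector in the space of symmetric matrices with the Frobenius norm. We may therefore also delete $U_0$, at cost at most ${\rm E}\|U_0\|/\sqrt{2q}\to0$. What remains is a Gaussian shift with $\delta=\rho^2V^\top UV/\sqrt{2q}$, and $\|\delta\|\le a\|U\|/n$. ∎

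**Lemma 4.4** (length of the shift). $\limsup\|U\|^2/n^2\le1-4\varepsilon+Cc$.

*Proof.* The Fourier coefficients of $g$ are $(L-|h|)_+/L^2$. Those of $1/\phi$ are nonnegative, as a geometric expansion in $\cos(L\omega)$ shows. Hence $(t_h)$ is a probability distribution. Its second moment is
$$-(g/\phi)''(0)=(L^2-1)/6+2\ell_1^2\le4\ell_1^2 .$$
It follows that $\mathbf 1^\top T\mathbf 1\ge N-\sum_h|h|t_h\ge N-2\ell_1$.

The Fourier coefficients of $\phi^{-2}$ are supported on the multiples of $L$, and $0\le g\le1$. Thus
$$\|T\|^2\le N\int\frac g{\phi^2}=\frac NL\int\frac1{\phi^2}=\frac NL\,\frac{1+2\sigma_1^2}{(1+4\sigma_1^2)^{3/2}}\le\frac N{4\ell_1}\Bigl(1+\frac1{2\sigma_1^2}\Bigr).$$
Combining the two estimates,
$$\|U\|^2\le N^2-4\ell_1N+16\ell_1^2+2\ell_1N/\sigma_1^2 .$$
The lemma follows from $N/n\to1+c$, $\ell_1/n\to\varepsilon-c$ and $\varepsilon^2\le c$. ∎

*Proof of Proposition 4.1.* Suppose a sequence of tests meets the error requirements at separation $\theta$, and take $a>\gamma\theta$. Lemma 4.2 applies to every sequence of rotations, including the worst one at each stage. The errors under $\mathbb P_0$ and $\mathbb P_A$ are therefore at most $\alpha+o(1)$ and $\beta+o(1)$.

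By Lemma 4.3 and the Neyman–Pearson lemma, $z_\alpha+z_\beta\le a\limsup\|U\|/n$. Let $a\downarrow\gamma\theta$. Lemma 4.4 and the bound $\gamma^2\le1+\vartheta\varepsilon+Cc$ give
$$(z_\alpha+z_\beta)^2\le\theta^2\{1-(4-\vartheta)\varepsilon+Cc\}.$$
The inequality $(1-x)^{-1/2}\ge1+x/2$ proves the proposition, and with it Theorem 2.1. ∎

## 5. Comparison with band exclusion

Let $Q^{\rm band}$ be $n$ times the average of $X_s^\top X_t$ over $|s-t|>b_0$. This is the form of the numerator in Wang and Shao (2020) and Zhang et al. (2025). Lemmas 3.3 and 3.4 bound the excess variance of $Q$, relative to $2\,{\rm tr}(\Omega_n^2)$, by $C\sigma c$. For band exclusion the excess can be of order $\sigma^4c$ or more.

**Proposition 5.1.** *Let $c=M/n$, let $\sigma$ be sufficiently large, and let $p=2q$. The process $X_t=(e_t,\sigma_1(e_t-e_{t-M}))$ is admissible, and for every $M\le b_0\le n/4$,*
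$$\frac{{\rm var}(Q^{\rm band})}{2\,{\rm tr}(\Omega_n^2)}\ge1+\tfrac12(\sigma-1)^4c .$$

*Proof.* The matrix $\Omega_n$ is (7) with $L=M$, and $\sup\|f\|=(1+4\sigma_1^2)\sqrt q$. This gives admissibility and ${\rm tr}(\Omega_n^2)\le q(1+6\sigma_1^4c^2)$.

Let $A$ be the matrix of averaging weights, extended by zero. The coefficient of $e_s^\top e_t$ in $Q^{\rm band}/n$ is
$$A_{st}+\sigma_1^2(A_{st}-A_{s+M,t}-A_{s,t+M}+A_{s+M,t+M}).$$
These $(n+M)^2$ coefficients sum to one. If $t\ge1$, $s\le n-M$ and $b_0-M<s-t\le b_0$, the coefficient is at most $-\sigma_1^2/n^2$. Counting transposes, there are at least $Mn$ such pairs. The remaining coefficients sum to at least one, so their squares sum to at least $(n+M)^{-2}$. Hence
$${\rm var}(Q^{\rm band})\ge2q(1-2c+\sigma_1^4c).$$
Dividing by $2q(1+6\sigma_1^4c^2)$ gives the claim for large $\sigma$. ∎

For $R=\infty$ this variance ratio is at least of order $(n/M)^{1/3}$, whereas the bound for $Q$ tends to one as $M/n\to0$.

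## 6. Concluding remarks

First, the expansion takes $p\to\infty$ at a fixed positive limit of $M/n$. It includes $M=1$ with large fixed $n$, where the loss for $R=\infty$ is about $\frac32(n/4)^{1/3}$ observations. If $M=o(n)$, one may run (4) with $M$ replaced by $\lceil c'n\rceil$ for any small $c'>0$. This gives $\theta^*\le z_\alpha+z_\beta$ under (C1) and (C2). We do not claim a second-order expansion along such sequences, since the error of the normal approximation may then dominate.

Second, Cho et al. (2019) also assume $\Omega_n\to f(0)$. If this means $\|\Omega_n-f(0)\|\to0$, our examples satisfy it after a common rescaling, which does not change the testing problem. We do not impose the relative version $\|\Omega_n-f(0)\|=o(\|\Omega_n\|)$, and our examples do not satisfy it at fixed $c$.

Finally, the constants $\sigma_0$ and $C_0$ have not been optimized. The test (4) shows that the bound is attainable and has not been tuned for small samples.

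## References

Ayyala, D. N., Park, J. and Roy, A. (2017). Mean vector testing for high-dimensional dependent observations. *J. Multivariate Anal.* 153, 136–155.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* 6, 311–329.

Beveridge, S. and Nelson, C. R. (1981). A new approach to decomposition of economic time series into permanent and transitory components with particular attention to measurement of the 'business cycle'. *J. Monetary Econ.* 7, 151–174.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49, 503–532.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38, 808–835.

Cho, S., Lim, J., Ayyala, D. N., Park, J. and Roy, A. (2019). Note on mean vector testing for high-dimensional dependent observations. arXiv:1904.09344.

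Dou, L. (2024). Optimal HAR inference. *Quant. Econ.* 15, 1107–1149.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* 41, 783–801.

Hu, Y., Wang, X. and Feng, L. (2025). High dimensional mean test for temporal dependent data. arXiv:2511.22762.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28, 453–468.

Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.* 28, 804–847.

Lazarus, E., Lewis, D. J. and Stock, J. H. (2021). The size-power tradeoff in HAR inference. *Econometrica* 89, 2497–2516.

Politis, D. N. and Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. *J. Time Series Anal.* 16, 67–103.

Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. *Ann. Statist.* 48, 2728–2758.

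Zhang, S., Chen, S. X. and Qiu, Y. (2025). Mean tests for high-dimensional time series. *Statist. Sinica* 35, 171–201.
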